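# A limited memory method of nearly optimal complexity for monotone equations with few, moving slow modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the number of function evaluations needed to solve a monotone system $g(x)=0$, $x\in\mathbb R^n$, with low dimensional slow dynamics. We assume that $g$ is monotone and $L$-Lipschitz, that it has a zero within distance $R$ of the initial estimate, and that at almost every point its Jacobian has at most $d$ singular values below $\mu$. The Jacobian may be nonsymmetric and discontinuous, and the slow directions may change from point to point. Given these constants and $\varepsilon\le\mu R$, a deterministic method reaches $\|g(x)\|\le\varepsilon$ with $O(d^2(L/\mu)\Lambda^8)$ evaluations and $O(d\Lambda^2)$ stored vectors, where $\Lambda=\log(4dLR/\varepsilon)$. Arithmetic is exact and is not counted. Conversely, for $\mu\le L/8$, large $n$ and $\varepsilon\le\mu R/d^2$, every deterministic method needs at least a constant times $d^2(L/\mu)/\log(dL/\mu)$ evaluations in the worst case. Both bounds apply to fixed points of maps that are nonexpansive in the Euclidean norm.

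**Keywords**

Limited memory, monotone equations, period map, rank reduction, global convergence, evaluation complexity.

## 1 Introduction

A periodically operated process, such as a reverse flow reactor, is described after discretization by its period map $f:\mathbb R^n\to\mathbb R^n$. Its periodic states are the solutions of

$$g(x)=0,\qquad g(x)=x-f(x). \tag{1.1}$$

Each evaluation of $f$ requires the simulation of a full cycle, and $n$ is too large to store an $(n\times n)$-matrix. Direct simulation, $x_{k+1}=f(x_k)$, needs little memory, but has to pass through the entire transient.

Van de Rotten and Verduyn Lunel [20] solved (1.1) by the method of Broyden [3], keeping only a low rank approximation of the update matrix. A few stored vectors were enough in their reactor computations. They did not obtain a convergence theorem for fixed rank, and they suggested that the explanation lies in the low dimensional dynamics of the process. This raises a question that does not depend on a particular update formula. *If only a few modes are slow at each state, can the transient be skipped, from an arbitrary initial state and with little memory? How many evaluations does this take?*

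We answer this question for nonexpansive maps $f$, that is, $\|f(x)-f(y)\|\le\|x-y\|$ in the Euclidean norm, and more generally for monotone $g$.

Without an assumption on the slow modes, the transient cannot be skipped. If a fixed point lies within distance $R$, then Halpern's iteration reaches residual $\varepsilon$ in about $2R/\varepsilon$ steps, see Lieder [12]. In 2022 Park and Ryu [19] proved that this is optimal in high dimension, and in 2026 Jang and Ryu [7] showed that derivatives of $f$ do not help. The cutting plane method of Huang, Khachiyan and Sikorski [6] depends logarithmically on $\varepsilon$, but its evaluation bound is proportional to $n$ and it uses full matrices.

The classical results that exploit a few exceptional modes are linear or local. For linear systems, outlying eigenvalues delay a Krylov method by a limited number of steps [2, 4]. The recursive projection method [21] and the Newton-Picard method [14] treat a dominant invariant subspace separately, in a neighborhood of the solution. The recent analysis of windowed Anderson acceleration by Lerman and Zhang [10] concerns affine maps and local rates. The global quasi-Newton bounds of Jiang and Mokhtari [8] for monotone equations use a full matrix and a Lipschitz continuous Jacobian.

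Far from the solution there need not be one slow subspace to find. As an example, let $\pi$ be the projection onto the simplex $\{x\ge0:\sum x_i=1\}$, let $d\ge3$, and put

$$f_i(x)=\max\{\pi_i(x)-1/d,\,0\},\qquad i=1,\dots,n.$$

This map is nonexpansive, and its Jacobian has rank less than $d$ wherever it exists. Near $e_i+e_j$, however, the direction $e_i-e_j$ is not damped at all. The slow directions together span a space of dimension at least $n-1$.

We assume only that, at almost every point separately, the Jacobian of the monotone $L$-Lipschitz function $g$ has at most $d$ singular values below $\mu$. For $\mu\le L/8$, in high dimension and at small tolerance, the worst-case number of evaluations of the best deterministic method is then

$$d^2L/\mu$$

up to powers of $\log(dLR/\varepsilon)$. It is attained with $d$ stored vectors, again up to logarithmic factors. The slow modes may decay arbitrarily slowly or not at all.

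The proof has three ingredients. The first is a flatness theorem: points that are nearly stationary relative to each other lie close to a low dimensional affine space, however the slow directions move. The second is a search over length scales that produces such points. This search is needed because a nonsymmetric problem has no objective function by which they could be recognized. The third is an interpolation lemma, converse to the flatness theorem, which supplies the second factor $d$ in the lower bound. As in [20], the method stores pairs of vectors and repeatedly discards a nearly redundant pair, but it does not use Broyden's update.

In Section 2 we define the method, and in Section 3 we prove the upper bound. In Section 4 we construct test functions that give the lower bound. Section 5 applies the results to periodic processes, and Section 6 contains the conclusions.

## 2 Definition of the Subspace Rank Reduction Method

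We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The Jacobian of a Lipschitz function $g$ exists almost everywhere and is denoted by $J_g$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. All constants in $O(\cdot)$ are absolute.

**Assumption 2.1** *An integer $d\ge1$, numbers $0<\mu\le L$ and $R>0$, and a point $x_0$ are given, such that $g:\mathbb R^n\to\mathbb R^n$ has the following properties.*

1. *For all $x,y$ we have $\langle g(x)-g(y),x-y\rangle\ge0$ and $\|g(x)-g(y)\|\le L\|x-y\|$.*
2. *There is a zero $x^*$ of $g$ with $\|x^*-x_0\|\le R$.*
3. *For almost every $x$, at most $d$ singular values of $J_g(x)$ are smaller than $\mu$.*

The last condition says that $\|J_g(x)v\|\ge\mu\|v\|$ on a subspace of codimension at most $d$, which may depend on $x$.

We take $x_0=0$, fix $0<\varepsilon\le\mu R$, and set

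$$\Lambda=\log\frac{4dLR}{\varepsilon},\qquad \kappa=2^{17}d,\qquad \tau=\frac\varepsilon\mu,\qquad \delta=\frac{\tau^2}{60R}.$$

Let $\Pi$ be the projection onto the ball $\|x\|\le2R$. To keep the iterates bounded we work with

$$G(x)=\kappa\Big(\frac2\mu\, g(x)+x-\Pi x\Big).$$

For a subspace $W$, let $P$ and $Q$ be the orthogonal projections onto $W$ and $W^\perp$. The method repeatedly solves the equation

$$G(y)+Qy=c,\qquad c\in W^\perp,\quad \|c\|\le12R. \tag{2.1}$$

Along $W$ this asks for a zero of $G$. Along $W^\perp$ it is an implicit time step from $c$.

**Lemma 2.2** *Under Assumption 2.1 the following statements hold.*

(a) *$G$ is monotone with Lipschitz constant $3\kappa L/\mu$. Almost everywhere, at most $d$ singular values of $J_G$ are smaller than $\kappa$.*

(b) *$\|g(y)\|\le\mu\|G(y)\|$ for every $y$.*

(c) *Equation (2.1) has a solution, and $\|G(y)+Qy-c\|\le R$ implies $\|y\|\le3R$.*

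**Proof** The map $I-\Pi$ is monotone and nonexpansive, which gives (a). Since $\langle g(y),y-x^*\rangle\ge0$,

$$\langle G(y),y-x^*\rangle\ge\kappa\|y-\Pi y\|(\|y\|-R). \tag{2.2}$$

If $y\ne\Pi y$, then $\|y-x^*\|\le3(\|y\|-R)$. Hence $\kappa\|y-\Pi y\|\le3\|G(y)\|$ for all $y$. It follows that $(2\kappa/\mu)\|g(y)\|\le4\|G(y)\|$, which implies (b).

Next, $\langle Qy-c,y-x^*\rangle\ge-\|c-Qx^*\|^2/4\ge-169R^2/4$. If $\|y\|>3R$, then $\|y-x^*\|\le2(\|y\|-R)$, and (2.2) yields

$$\langle G(y)+Qy-c,\;y-x^*\rangle\ge(\kappa-22)R(\|y\|-R)>R\|y-x^*\|.$$

This proves the bound in (c). It also shows that the vector field points outward on large spheres around $x^*$, so it has a zero by Brouwer's theorem. □

To solve (2.1) we combine the center of gravity method of Levin [11] and Newman [18] with proximal cuts as in [22]. In the directions of $W^\perp$ we use a Gaussian weight, a device familiar from classification with a margin, cf. [5]. We need Grünbaum's inequality in the following form [13]: *for a log-concave probability density, every closed half-space that contains the centroid has probability at least $1/e$.*

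**Lemma 2.3** *Suppose that Assumption 2.1 holds and that $m=\dim W\le4d(1+\log_2(6R/\tau))$. For $c$ as in (2.1) one can compute a point $y=Y(c)$ with*

$$\|G(y)+Qy-c\|\le\delta,\qquad \|y\|\le3R, \tag{2.3}$$

*using $O(d(L/\mu)\Lambda^4)$ evaluations of $g$ and $O(d\Lambda^2)$ stored vectors.*

**Proof** Put $A(y)=(G(y)+Qy-c)/\kappa$ and $\delta_1=\delta/\kappa$. By Lemma 2.2 it suffices to achieve $\|A(y)\|\le\delta_1$. Fix a zero $y^*$ of $A$. Then $\|y^*\|\le3R$ and

$$\langle A(y),y-y^*\rangle\ge\|Q(y-y^*)\|^2/\kappa. \tag{2.4}$$

We proceed in phases. At the start of a phase we know $u\in W^\perp$ and $\rho$ such that $y^*$ lies in the cylinder

$$\mathcal Z=\{x:\ \|Px\|\le3R,\ \|Qx-u\|\le\rho\}.$$

Initially $u=0$ and $\rho=3R$. Put $\gamma=\rho/(4\sqrt\kappa)$, and let $T$ be the least positive integer with

$$T/3\ge1+m\log(8R/\gamma)+64\kappa\log(4T). \tag{2.5}$$

Let $\nu$ be the product of two probability measures: the uniform measure on the ball of radius $4R$ in $W$, and the Gaussian measure on $W^\perp$ with mean $u$ and covariance $s^2I$, where $s^2=\gamma^2/(8\log(4T))$.

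Start with $K_0=\mathbb R^n$. For $i=1,\dots,T$, let $w_i$ be the centroid of $\nu$ restricted to $K_{i-1}$, and compute $y_i$ with

$$\|A(y_i)+y_i-w_i\|\le\delta_1/4. \tag{2.6}$$

Put $r_i=A(y_i)$. If $\|r_i\|\le\delta_1$, return $y_i$. Otherwise set $K_i=\{x\in K_{i-1}:\langle r_i,x-w_i\rangle\le0\}$. In this case (2.6) gives

$$\langle r_i,w_i-y_i\rangle\ge\tfrac34\|r_i\|^2, \tag{2.7}$$

and Grünbaum's inequality gives $e^{-i}\le\nu(K_i)\le e^{-i/3}$.

Suppose that the phase ends without returning a point. We claim that no $z\in\mathcal Z$ satisfies

$$\langle r_i,w_i-z\rangle\ge\gamma\|r_i\|,\qquad i=1,\dots,T. \tag{2.8}$$

Indeed, for such a $z$ the set $K_T$ contains $z+\{x\in W:\|x\|\le\gamma/2\}+E$, where

$$E=\{x\in W^\perp:\ |\langle r_i,x\rangle|\le\gamma\|r_i\|/2\ \text{ for all } i\}.$$

The centered Gaussian measure of $E$ is at least $1-2Te^{-\gamma^2/(8s^2)}=1/2$. Since $E=-E$, a translation over a distance at most $\rho$ multiplies this measure by at least $e^{-\rho^2/(2s^2)}$. Therefore

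$$\nu(K_T)\ge\tfrac12\Big(\frac{\gamma}{8R}\Big)^m e^{-64\kappa\log(4T)}>e^{-T/3},$$

a contradiction.

Now consider the compact convex set

$$\mathcal C=\{x\in\mathcal Z:\ \langle r_i,y_i-x\rangle\ge\|Q(y_i-x)\|^2/\kappa\ \text{ for all } i\}.$$

It contains $y^*$ by (2.4). Let $x$ be its point of least norm, and put $D=\|Q(x-y^*)\|$ and $z=(x+y^*)/2$. Averaging the constraints for $x$ and $y^*$ and adding (2.7), we obtain

$$\langle r_i,w_i-z\rangle\ge\tfrac34\|r_i\|^2+\frac{D^2}{4\kappa}\ge\frac{D\|r_i\|}{2\sqrt\kappa}.$$

The claim forces $D<\rho/2$. The next phase can thus start with center $Qx$ and radius $\rho/2$. A phase with $\rho\le\delta_1$ must return a point, since otherwise $z=y^*$ would satisfy (2.8), by (2.4) and (2.7). Hence there are $O(\Lambda)$ phases, each with $T=O(d\Lambda^2)$.

It remains to achieve (2.6). The function $H(y)=A(y)+y-w_i$ is strongly monotone with constant $1$ and has Lipschitz constant $5L/\mu$. Let $\hat y$ be its zero and put $\theta=\mu/(10L)$. The extragradient step [9], $y'=y-\theta H(y)$ and $y^+=y-\theta H(y')$, satisfies

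$$\begin{aligned}\|y^+-\hat y\|^2&=\|y-\hat y\|^2-2\theta\langle H(y'),y'-\hat y\rangle+\theta^2\|H(y')-H(y)\|^2-\|y-y'\|^2\\&\le\|y-\hat y\|^2-2\theta\|y'-\hat y\|^2-\tfrac34\|y-y'\|^2\le(1-\theta)\|y-\hat y\|^2.\end{aligned}$$

We start at $w_i$. Jensen's inequality, applied to exponentials of linear functions, and $\nu(K_{i-1})\ge e^{-T}$ give $\|Qw_i-u\|\le s\sqrt{2T}$. By monotonicity of $A$,

$$\|w_i-\hat y\|\le\|w_i-y^*\|\le(10+\sqrt{2T})R.$$

So $O((L/\mu)\Lambda)$ steps suffice, and the evaluation bound follows.

A phase stores $u$, a basis of $W$, the vectors $y_i$ and $r_i$, and a fixed number of work vectors. The centroids and the point of least norm in $\mathcal C$ are determined within the span of these vectors. □

The numbers $t=2^j\tau\le6R$, $j=0,1,\dots$, are called *levels*. For each level the method keeps a list of pairs of vectors $(y,v)$.

**Definition 2.4 (The Subspace Rank Reduction Method)** *Start with empty lists and repeat the following round.*

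1. *Let $W$ be the span of all vectors in all lists. Put $c=0$ and $y=Y(0)$. If $\|Qy\|<\tau/2$, return $y$.*

2. *Let $t$ be the level with $t/2\le\|Qy\|<t$. Put $a=c-Qy$ and $v=0$.*

3. *As long as $\|a\|>\delta$, compute*
$$\alpha=\frac{\|a\|}{2t},\qquad \hat c=-\frac a\alpha,\qquad \hat y=Y(\hat c).$$
*If $\|Q\hat y\|\ge t$, replace $(c,y)$ by $(\hat c,\hat y)$ and go back to step 2. Otherwise replace $a$ by $-\alpha Q\hat y$ and $v$ by $v+\alpha\hat y$.*

4. *Append $(y,v)$ to the list of level $t$. If this list now has $2d+1$ pairs, delete a pair whose vector $y$ has the smallest distance to the span of the other $2d$ vectors $y$ in the list.*

Step 3 is a nonlinear power iteration at radius $2t$. Either it finds a slow state on a larger scale, or it cancels the residual of $y$ by a positive combination of other residuals. The vector $v$ records this combination. Step 4 is the rank reduction. It deletes a column, where [20] deletes a singular triplet, because the stored pairs satisfy inequalities that linear combinations would not preserve.

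The method is well defined. Every list has at most $2d$ pairs at the start of a round, so Lemma 2.3 applies to $W$. By (2.3) the level in step 2 exists, and $\|\hat c\|=2t\le12R$. A return to step 2 at least doubles the level, and so

$$\|c\|\le t \tag{2.9}$$

always holds in that step. Every other pass through step 3 at least halves $\|a\|$. A round therefore calls $Y$ at most $O(\Lambda^2)$ times.

## 3 Convergence of the Subspace Rank Reduction Method

**Theorem 3.1** *Let $g$ satisfy Assumption 2.1 and let $0<\varepsilon\le\mu R$. In exact arithmetic, the method of Definition 2.4 returns a point $y$ with $\|g(y)\|\le\varepsilon$ after*

$$O\Big(d^2\,\frac L\mu\,\Lambda^8\Big)$$

*evaluations of $g$. Between evaluations it keeps $O(d\Lambda^2)$ vectors of length $n$.*

The idea of the proof is the following. A new vector of level $t$ has distance at least $t/2$ to $W$. We show that the deleted vector has distance at most $t/4$ to the span of the remaining ones. Every exchange then doubles a volume, and this volume is bounded. The bound $t/4$ requires three preparations.

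**Lemma 3.2** *Let $h:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz. Suppose that, almost everywhere, the symmetric part of $J_h$ has at most $d$ eigenvalues below $1/2$. Let $\mathcal T$ be the convex hull of $y_0,\dots,y_{2d}$, and assume that*

$$\langle h(x),x'-x\rangle\le\eta\qquad\text{for all }x,x'\in\mathcal T. \tag{3.1}$$

*Then one of the points $y_j$ lies within distance $40\sqrt{d\eta}$ of the affine hull of the others.*

**Proof** Put $a_j=y_j-y_0$ for $j=1,\dots,2d$. We may assume that these vectors are linearly independent. Let $b_j$ be the dual basis in their span. The distance from $y_j$ to the affine hull of the other points is $1/\|b_j\|$. Let $D$ be the smallest of these distances.

For almost every $x$ there is an orthogonal projection $E$ of rank at most $d$ with $\langle J_h(x)a,a\rangle\ge\frac12\|(I-E)a\|^2$ for all $a$. Since $\sum_ja_jb_j^T$ is an orthogonal projection of rank $2d$,

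$$d\le\sum_j\langle(I-E)a_j,b_j\rangle\le\frac1D\sum_j\|(I-E)a_j\|.$$

For all positive weights $p_j$ it follows that

$$d\le\sum_j\Big(p_j\langle J_h(x)a_j,a_j\rangle+\frac1{2p_jD^2}\Big). \tag{3.2}$$

This inequality no longer contains $E$, and it is affine in $J_h(x)$. It therefore holds at every $x$ for every mollification $\tilde h$ of $h$.

Let $\xi_1,\dots,\xi_{2d}$ be independent with density $6\xi(1-\xi)$ on $[0,1]$, and put $w_j=\xi_j(1-\xi_j)$. Then $\mathbb E(1/w_j)=6$. For smooth $\varphi$, integration by parts gives

$$\mathbb E(w_j\,\partial_j\varphi)=4\,\mathbb E\big((\xi_j-\tfrac12)\varphi\big).$$

Define

$$\bar x=y_0+\frac1{4d}\sum_ja_j,\qquad x=\bar x+\frac1{4d}\sum_j(\xi_j-\tfrac12)a_j.$$

Taking $\varphi=\langle\tilde h(x),a_j\rangle$ and summing over $j$, we find

$$\mathbb E\sum_jw_j\langle J_{\tilde h}(x)a_j,a_j\rangle=64d^2\,\mathbb E\langle\tilde h(x),x-\bar x\rangle. \tag{3.3}$$

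Both $x$ and $2x-\bar x=y_0+\frac1{2d}\sum_j\xi_ja_j$ lie in $\mathcal T$. So (3.1) gives $\langle h(x),x-\bar x\rangle\le\eta$.

Choose $p_j=12w_j/D^2$ in (3.2) for $\tilde h$, take expectations, use (3.3), and let $\tilde h$ tend uniformly to $h$. The result is

$$d\le\frac{768d^2\eta}{D^2}+\frac d2.$$

Hence $D^2\le1536\,d\eta$. □

**Theorem 3.3 (Flatness)** *Let $G$ be any monotone Lipschitz function on $\mathbb R^n$ whose Jacobian has, almost everywhere, at most $d$ singular values below some $\kappa>0$. If $y_0,\dots,y_{2d}$ satisfy*

$$\langle G(y_i),y_i-y_j\rangle+\frac{\|G(y_i)\|^2}{4\kappa}\le\Delta\qquad\text{for all }i,j, \tag{3.4}$$

*then one of these points lies within distance $40\sqrt{d\Delta/\kappa}$ of the affine hull of the others.*

**Proof** By Minty's theorem [15], $I+G/\kappa$ is a bijection with a nonexpansive inverse. Thus $h=I-(I+G/\kappa)^{-1}$ is monotone and Lipschitz. Write $x=z+G(z)/\kappa$, so that $z=x-h(x)$ and $G(z)=\kappa h(x)$. This change of variables is bi-Lipschitz and preserves null sets.

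For almost every $x$ we have $J_h(x)=A(I+A)^{-1}$ with $A=J_G(z)/\kappa$. If $\|Aw\|\ge\|w\|$ and $u=(I+A)w$, then

$$\langle J_h(x)u,u\rangle=\|Aw\|^2+\langle Aw,w\rangle\ge\tfrac12\|u\|^2.$$

These vectors $u$ include a subspace of codimension at most $d$. So $h$ satisfies the eigenvalue condition of Lemma 3.2.

Let $x$ lie in the convex hull of the points $y_j$. Monotonicity of $G$ between $z$ and $y_i$ gives

$$\kappa\langle h(x),y_i-x\rangle\le\langle G(y_i),y_i-x\rangle+\langle G(y_i),h(x)\rangle-\kappa\|h(x)\|^2\le\Delta.$$

Hence (3.1) holds with $\eta=\Delta/\kappa$. □

Condition (3.4) is needed in both directions. For a later point relative to an earlier one it follows from orthogonality. For an earlier point relative to a later one it has to be secured before the later point is known. This is the purpose of step 3.

**Lemma 3.4** *Let $(y,v)$ and $(y',v')$ be simultaneously in the list of level $t$. Then*

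$$\langle G(y),y-y'\rangle+\frac{\|G(y)\|^2}{4\kappa}\le4t^2.$$

**Proof** Let $r=c-Qy$, with $c$ and $Q$ taken from the round that stored $y$. By (2.3) and (2.9),

$$\|G(y)-r\|\le\delta,\qquad\|r\|\le2t,\qquad\langle r,y\rangle=\langle c-Qy,Qy\rangle\le t^2/4.$$

The same holds for the vector $r'$ belonging to $y'$. In particular $\|G(y)\|^2/(4\kappa)\le t^2/2$, and likewise for $y'$. It suffices to treat distinct pairs. We assume that $(y,v)$ was stored first, and bound both inner products by $7t^2/2$.

The vectors $y$ and $v$ belong to the subspace $W$ of the round that stored $y'$. Therefore

$$\langle r',y\rangle=\langle r',v\rangle=0. \tag{3.5}$$

Since $\delta R\le t^2/60$, this gives $\langle G(y'),y'-y\rangle\le t^2/4+6\delta R\le t^2$.

For the other direction, let $\alpha_i,\hat c_i,\hat y_i$ be the quantities in the completed run of step 3 that produced $v$. Put $r_i=\hat c_i-Q\hat y_i$. The $i$th pass adds $\alpha_ir_i$ to $a$ and at least halves its norm. If $a$ denotes the final value, then

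$$\sum_i\alpha_ir_i=a-r,\qquad\sum_i\alpha_i\hat y_i=v,\qquad\sum_i\alpha_i\le2,\qquad\|a\|\le\delta.$$

Moreover $\langle r_i,\hat y_i\rangle\le\|\hat c_i\|^2/4=t^2$. Monotonicity of $G$ between $\hat y_i$ and $y'$, together with (2.3), yields

$$\langle r_i,y'\rangle+\langle r',\hat y_i\rangle\le\langle r_i,\hat y_i\rangle+\langle r',y'\rangle+12\delta R\le\tfrac54t^2+12\delta R.$$

Multiply by $\alpha_i$ and sum. The terms containing $r'$ on the left cancel by (3.5), and we obtain $-\langle r,y'\rangle\le\frac52t^2+27\delta R$. Consequently

$$\langle G(y),y-y'\rangle\le\langle r,y\rangle-\langle r,y'\rangle+6\delta R\le\tfrac{11}4t^2+33\delta R\le\tfrac72t^2.\qquad\square$$

**Proof (of Theorem 3.1)** Fix a level $t$, and consider the volume of the parallelepiped spanned by the vectors $y$ in its list. Each appended vector has distance at least $t/2$ to the span of those present. After $2d$ insertions the volume is therefore at least $(t/2)^{2d}$.

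At every later insertion, Lemma 3.4 allows us to apply Theorem 3.3 with $\Delta=4t^2$. The distance from the deleted vector to the span of the others is thus at most

$$80t\sqrt{d/\kappa}\le t/4.$$

The insertion multiplies the volume by at least $t/2$, and the deletion divides it by this distance. So the $2d$-dimensional volume at least doubles. It never exceeds $(3R)^{2d}$. Hence level $t$ receives at most $2d(1+\log_2(6R/t))$ insertions.

There are $O(\Lambda)$ levels, and every round except the last makes an insertion. The method therefore stops after $O(d\Lambda^2)$ rounds, that is, after $O(d\Lambda^4)$ calls of $Y$. Lemma 2.3 gives the bounds on evaluations and memory. The returned point satisfies $\|G(y)\|\le\tau/2+\delta\le\tau$, and Lemma 2.2(b) gives $\|g(y)\|\le\varepsilon$. □

## 4 Worst-case test functions

We now show that the factor $d^2L/\mu$ cannot be improved by more than a logarithm, even with unlimited memory. We count an evaluation at the returned point among the evaluations of a method.

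**Theorem 4.1** *Let $d\ge1$, $0<\mu\le1/4$, $R>0$, $0<\varepsilon\le\mu R/d^2$ and $n\ge d^2/\mu$. For every deterministic method that uses only function values there is a nonexpansive map $f:\mathbb R^n\to\mathbb R^n$, with a fixed point of norm at most $R$ and with*

$$\sigma_{d+1}(J_f(x))\le1-\mu\qquad\text{for almost every }x,$$

*on which the method needs at least*

$$2^{-15}\,\frac{d^2}{\mu\log(4d^2/\mu)}$$

*evaluations to find a point with $\|x-f(x)\|\le\varepsilon$.*

The function $g=I-f$ satisfies Assumption 2.1 with $L=2$. Multiplying $g$ by a constant gives the lower bound stated in the abstract for all $\mu\le L/8$.

We first run the method on an affine map that may have far more than $d$ slow modes. We then replace this map by a nonlinear one that has the same values at all evaluated points, but at most $d$ slow modes at each point.

### 4.1 An affine chain

Let $M$ and $\ell$ be positive integers, and let $\vartheta>0$ satisfy $\vartheta\ell\le1/2$. For $\xi\in\mathbb R^M$ put $\xi_j=0$ outside $1\le j\le M$, and define

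$$(Z\xi)_j=\xi_{j-1},\qquad(B\xi)_j=\frac1\ell\sum_{i=0}^{\ell-1}\xi_{j+i},\qquad C=(1-\vartheta)I+\vartheta B.$$

Note that $\|Z\|\le1$, $\|B\|\le1$ and $\|B\|_F^2\le M/\ell$.

**Lemma 4.2** *Let $F_0(\xi)=ZC\xi+\beta e_1$ with $\beta=R/(2\sqrt M)$. Then $F_0$ has a fixed point $\xi^*$ with $\|\xi^*\|\le R$. If $\xi_M=0$, then $\|\xi-F_0(\xi)\|\ge R/(6M)$.*

**Proof** Let $r=\xi-F_0(\xi)$. Then $r_1=\xi_1-\beta$, and for $1\le k\le M$,

$$\sum_{j>k}r_j=(C\xi)_M-\xi_k+\frac\vartheta\ell\sum_{i=0}^{\ell-1}\ \sum_{j=k}^{k+i-1}\xi_j.$$

It follows that

$$|\xi_k-(C\xi)_M|\le\|r\|_1+\tfrac14\|\xi\|_\infty. \tag{4.1}$$

If $r=0$, comparison with $k=1$ gives $\|\xi\|_\infty\le2\beta$. The same argument with $\beta=0$ shows that $I-ZC$ is nonsingular. This proves the first statement.

If $\xi_M=0$, then $(C\xi)_M=0$, and (4.1) gives $\|\xi\|_\infty\le\frac43\|r\|_1$. Hence $\beta=\xi_1-r_1\le3\sqrt M\|r\|$. □

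### 4.2 Interpolation with few slow modes

The next lemma says that a finite sample cannot distinguish weak damping of all modes from strong damping of all but a few. The construction is a form of entropy smoothing, cf. [17], with weights chosen so that no length scale enters.

**Lemma 4.3** *Let $x_1,\dots,x_N$ be points of a Euclidean space and let $\eta>0$. There is a nonexpansive map $h$ of this space into itself such that $h((1+\eta)x_i)=x_i$ for all $i$ and*

$$\|J_h(x)\|_F^2\le12\log(2N)/\eta$$

*wherever $h$ is differentiable.*

**Proof** We may assume that the points are distinct and that $N\ge2$. Put $\omega=\log(2N)$ and

$$\psi(s)=\int_0^s\log\frac2{u+1/N}\,du.$$

Then $0<\psi(s)\le\omega s$ on $(0,1]$, and $\psi''(s)=-1/(s+1/N)$. For a probability vector $\lambda\in\mathbb R^N$ write $X\lambda=\sum_i\lambda_ix_i$, and define

$$\Phi(\lambda)=\max_z\sum_i\Big(\omega\lambda_i\|x_i\|^2-\psi(\lambda_i)\|x_i-z\|^2\Big). \tag{4.2}$$

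The maximum is attained at $z(\lambda)=\sum_i\psi(\lambda_i)x_i/\sum_i\psi(\lambda_i)$. The function $\Phi$ is smooth and convex on the simplex. The choice $z=X\lambda$ shows that

$$\Phi(\lambda)\ge\omega\|X\lambda\|^2, \tag{4.3}$$

and equality holds at the vertices.

Let $z=z(\lambda)$. The gradient of $\Phi$ at $\lambda$ equals the gradient of the sum in (4.2) with this $z$ held fixed. Using the same $z$ at another point $\lambda'$, Taylor's formula gives

$$\Phi(\lambda')-\Phi(\lambda)-\langle\nabla\Phi(\lambda),\lambda'-\lambda\rangle\ge S:=\sum_i\frac{\|x_i-z\|^2(\lambda_i'-\lambda_i)^2}{2(\max\{\lambda_i,\lambda_i'\}+1/N)}. \tag{4.4}$$

At most one $x_i$ equals $z$, so $\Phi$ is strictly convex on the simplex. Therefore

$$\tfrac12\|x-X\lambda\|^2+\frac\eta{2\omega}\Phi(\lambda)$$

has a unique minimizer $\lambda(x)$, which depends continuously on $x$. Define $h(x)=X\lambda(x)$.

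By (4.3) the minimized function is at least $\frac12\|x-y\|^2+\frac\eta2\|y\|^2$, where $y=X\lambda$. For $x=(1+\eta)x_i$ this lower bound is minimal at $y=x_i$, and it is attained at the $i$th vertex. Hence $h((1+\eta)x_i)=x_i$.

Now let $\lambda=\lambda(x)$, $\lambda'=\lambda(x+v)$ and $q=h(x+v)-h(x)$. Adding the two first order optimality conditions and using (4.4), we obtain

$$\langle v,q\rangle\ge\|q\|^2+\frac\eta{2\omega}S. \tag{4.5}$$

In particular $h$ is nonexpansive. Put $p_i=\lambda_i+2/N$, so that $\sum_ip_i=3$. Choose unit vectors $u_i$ with $x_i-z=\|x_i-z\|u_i$. For small $v$ we have $\max\{\lambda_i,\lambda_i'\}+1/N\le p_i$. Since $q=\sum_i(\lambda_i'-\lambda_i)(x_i-z)$, the Cauchy-Schwarz inequality gives

$$\langle v,q\rangle^2\le2S\sum_ip_i\langle u_i,v\rangle^2.$$

Together with (4.5) this yields

$$\|q\|^2\le\langle v,q\rangle\le\frac{4\omega}\eta\sum_ip_i\langle u_i,v\rangle^2.$$

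The $p_i$ and $u_i$ do not depend on $v$. Divide by $\|v\|^2$, let $v$ tend to zero along each vector of an orthonormal basis, and sum. □

### 4.3 The lower bound

**Proof (of Theorem 4.1)** Put

$$\omega=\log\frac{4d^2}\mu,\quad\eta=\min\Big\{1,\frac{384\,\omega}d\Big\},\quad\vartheta=2\mu\eta,\quad\ell=\Big\lfloor\frac1{2\vartheta}\Big\rfloor,\quad M=\Big\lfloor\frac{d\ell}8\Big\rfloor.$$

Since $\vartheta\le1/2$ and $\eta\ge1/d$, we have

$$M\le\frac{d^2}{32\mu},\qquad M+1\ge\frac d{64\mu\eta}\ge2^{-15}\frac{d^2}{\mu\omega}.$$

In particular $2M\le n$ and $\log(2(M+1))\le\omega$. It suffices to make the first $M$ evaluations fail, and we may assume $M\ge1$.

We use the resisting oracle of Nemirovsky [16]. When the method asks for the value at its $k$th point $x^{(k)}$, choose a unit vector $u_k$ orthogonal to $x^{(1)},\dots,x^{(k)}$ and to $u_1,\dots,u_{k-1}$. Answer with $UF_0(U^Tx^{(k)})$, where $U=[u_1,\dots,u_M]$. The coordinates $k,\dots,M$ of $\xi^{(k)}=U^Tx^{(k)}$ vanish, so this answer involves only $u_1,\dots,u_k$. If the method stops early, we repeat its last point. By Lemma 4.2 all $M$ residuals have norm at least $R/(6M)>\varepsilon$.

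Next we construct a nonexpansive map $H$ on $\mathbb R^M$ with two properties. First,

$$H(\xi)=(1-\eta)\xi+\eta B\xi\qquad\text{for }\xi\in\{\xi^{(1)},\dots,\xi^{(M)},\xi^*\}. \tag{4.6}$$

Second, almost everywhere at most $d$ singular values of $J_H$ exceed $1/2$.

Let $P$ project onto the right singular vectors of $B$ with singular value above $1/2$, and let $Q=I-P$. Then $\operatorname{rank}P\le4M/\ell\le d/2$. If $\eta=1$, take $H=B$. Otherwise put $\theta=(1+\eta/4)^{-1}$. By convexity,

$$\|(1-\eta)\xi+\eta B\xi\|^2\le\|P\xi\|^2+(1-\tfrac34\eta)\|Q\xi\|^2\le\|(P+\theta Q)\xi\|^2.$$

Hence $(1-\eta)I+\eta B=K(P+\theta Q)$ with $\|K\|\le1$. Apply Lemma 4.3 in the range of $Q$, with parameter $\eta/4$. It gives a nonexpansive $h$ with $h(Q\xi)=\theta Q\xi$ at the points in (4.6), and with $\|J_h\|_F^2\le48\omega/\eta=d/8$. At most $d/2$ singular values of $J_h$ exceed $1/2$. So

$$H(\xi)=K\big(P\xi+h(Q\xi)\big)$$

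has both properties.

Finally define

$$F(\xi)=Z\big((1-2\mu)\xi+2\mu H(\xi)\big)+\beta e_1,\qquad f(x)=UF(U^Tx).$$

The map $f$ is nonexpansive, and $\sigma_{d+1}(J_f)\le(1-2\mu)+\mu$ almost everywhere. By (4.6), $F$ agrees with $F_0$ at $\xi^*$ and at every $\xi^{(k)}$. Thus $U\xi^*$ is a fixed point of $f$, and the method applied to $f$ evaluates the same $M$ points with the same residuals. □

## 5 Periodic processes

We return to equation (1.1).

**Corollary 5.1** *Let $f:\mathbb R^n\to\mathbb R^n$ be nonexpansive, with a fixed point within distance $R$ of $x_0$. Suppose that $\sigma_{d+1}(J_f(x))\le\theta<1$ almost everywhere, and let $0<\varepsilon\le(1-\theta)R$. Given $d$, $\theta$ and $R$, a state with $\|x-f(x)\|\le\varepsilon$ can be computed with*

$$O\Big(\frac{d^2}{1-\theta}\log^8\frac{8dR}\varepsilon\Big)$$

*evaluations of $f$ and $O(d\log^2(8dR/\varepsilon))$ stored vectors.*

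**Proof** The function $g=I-f$ satisfies Assumption 2.1 with $L=2$ and $\mu=1-\theta$. □

If $f$ is a contraction with constant $q<1$, then the distance to the periodic state is at most $\varepsilon/(1-q)$. The relaxation time $1/(1-q)$, which governs the cost of direct simulation, thus enters the bound only through its logarithm.

The hypothesis follows from the trace condition that is commonly used to bound the dimension of an attractor [23]. Consider $u'=\Psi(t,u)$, where $\Psi$ has period one in $t$, and $\Psi$ and $\partial_u\Psi$ are continuous. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the symmetric part of $\partial_u\Psi(t,u)$. Suppose that for some $\gamma>0$ and all $(t,u)$,

$$\lambda_1\le0,\qquad\lambda_1+\dots+\lambda_d\le-\gamma d. \tag{5.1}$$

The first inequality makes the period map nonexpansive. By Liouville's formula for $d$-dimensional volumes, the second gives $\sigma_1(J_f)\cdots\sigma_d(J_f)\le e^{-\gamma d}$. If a periodic state exists, Corollary 5.1 therefore applies with $\theta=e^{-\gamma}$. When $d$, $\gamma$ and $R$ are uniform over a family of discretizations, the bounds on the number of simulated cycles and of stored vectors do not depend on the grid.

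## 6 Conclusion

For monotone Lipschitz equations, low dimensional slow dynamics suffices for fast global convergence with limited memory. The number of slow modes has to be small only at each point separately. Symmetry and continuity of the Jacobian are not needed. In the parameter range of Theorem 4.1, the deterministic evaluation complexity is $d^2L/\mu$ up to logarithmic factors.

The results count evaluations and stored vectors. The constants are large and the centroids in Lemma 2.3 are taken exactly, so we make no claim about running time or rounding errors. We have not shown that the memory bound is optimal, and the lower bound does not cover randomized methods. The theorems confirm the principle suggested in [20] for the monotone class. They do not prove convergence of the Broyden Rank Reduction method itself, and we have not verified Assumption 2.1 for the reverse flow reactor.
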